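# Trading Time for Approximation in Planar Energy Minimization, and the Hardness of Discrete Optical Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Shekhovtsov and Huber showed that pairwise energy minimization is exp-APX-complete on planar graphs with three labels. Their proof needs freely chosen interactions, whereas vision models use smoothness priors. Which property of the interactions makes the planar problem hard, and do real models have it? We study the *stretch* $\Delta$ of an energy, the factor by which its interactions violate the triangle inequality along paths. For planar energies with nonnegative terms and polynomially bounded edge weight ratios, we obtain ratio $1+\varepsilon$ in time $2^{\tilde O(\lceil\Delta/\varepsilon\rceil)}$, for every $\varepsilon>0$, small or large. Under the Exponential Time Hypothesis, this exponent cannot be improved by a power of $\Delta$. The lower bound holds on unit-weight pixel grids, for every doubling prior on two-dimensional labels whose stretch grows polynomially. In particular, the Horn–Schunck energy with a non-linearized data term and integer displacements up to $k$ is NP-hard to approximate within $k^{1-\delta}$, for every $\delta>0$. This holds for images with four gray levels and data weight $k^2$, and the exponent $1$ is optimal.

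**Keywords:** Energy minimization, planar graph, optical flow, metric labeling, hardness of approximation, ETH

## 1 Introduction

Many tasks in computer vision are posed as the minimization of an energy

$$f(x)=\sum_{u\in\mathcal V}f_u(x_u)+\sum_{uv\in\mathcal E}f_{uv}(x_u,x_v),\qquad x\in\mathcal L^{\mathcal V},\tag{1}$$

over the labelings of a graph $\mathcal G=(\mathcal V,\mathcal E)$. Li, Shekhovtsov and Huber [1] arranged such problems on an axis running from exactly solvable to inapproximable. They proved that planar problems with three labels already lie at the inapproximable end. Their example of an application without a guarantee is optical flow.

That theorem does not decide the status of optical flow itself. A flow model puts the same prior on every edge of a pixel grid, the prior is often convex, and the unary terms come from two images. The theorem also leaves open how a planar problem passes from easy to hopeless as its interactions change. We address both questions through one parameter, the stretch $\Delta$. It equals $1$ for metric interactions and is $\Theta(k)$ for the quadratic prior on displacements up to $k$. There are three results.

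**Planar case** (Section 3). For planar energies with nonnegative terms, *ratio $1+\varepsilon$ is achievable in time $2^{\tilde O(\lceil\Delta/\varepsilon\rceil)}$.* Here $\tilde O$ hides powers of the logarithms of the input size and of the ratio between edge weights. The number of labels is unrestricted, and the interactions may be asymmetric and vary between edges.

**Vector labels** (Section 4). Take any doubling prior on two-dimensional labels whose stretch grows polynomially with the label range. On unit-weight grids with arbitrary nonnegative unary terms, *ratio $\Delta^{1-\delta}$ is NP-hard.* Under the Exponential Time Hypothesis (ETH), *ratio $O(\Delta^\beta)$ with $0\le\beta<1$ cannot be reached with exponent $\Delta^{1-\beta-\delta}$ in the running time.* This matches the algorithm.

**Optical flow** (Section 4). For priors growing like $\|z\|^p$ with $p>1$, both lower bounds hold *when the unary terms are brightness differences between two images with four gray levels,* with a data weight of order $k^p$. The case $p=2$ is the discrete, non-linearized form of the model of Horn and Schunck [2].

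### 1.1 Related Work

On general graphs, metric labeling has an $O(\log|\mathcal L|)$-approximation [4, 5]. The quadratic prior on scalar labels, truncated at $M$, has an $O(\sqrt M)$-approximation [6]. Kumar and Koller [7] treat semi-metrics, with a ratio that deteriorates as the triangle inequality fails. Our algorithm shows that on planar graphs this loss can be moved from the ratio into the running time.

For planar graphs, Baker's method [8] gives an approximation scheme for *maximizing* a sum of nonnegative terms [9]. It does not apply directly to minimization, where a discarded edge can cost far more than the optimum.

The closest work to our algorithm embeds planar metrics into graphs of small treewidth with expected distortion $1+\varepsilon$. Cohen-Addad et al. [10] obtained polylogarithmic treewidth, and Le [11] obtained $O(\log n/\varepsilon)$. Räcke [12] and Andersen and Feige [13] showed how to turn distance guarantees into capacity guarantees. A quasi-polynomial scheme for $\Delta=1$ is a natural combination of these ideas, and we do not regard that case as our contribution. For larger $\Delta$, small distortion is not enough, because a rerouted edge is charged $\Delta$ times its *entire* length. We bound this larger quantity. In doing so we borrow separators made of clusters from [10], Voronoi separators from [14], and density nets from [15].

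On the hardness side, Keysers and Unger [16] proved that exact elastic image matching is NP-complete. Li and Anantharam [17] showed that roundings which preserve marginals have no finite ratio for the costs $\|z\|^p$, $p\ge1$, on the plane. This limits one family of algorithms, whereas our bounds concern all algorithms. Our reduction uses the row and column layout of Marx's grid tiling problems [18]. For global optimization of discrete flow energies in practice, see Chen and Koltun [3].

## 2 Definitions and Notation

All terms in (1) are nonnegative rationals given by tables. The graph is simple and has $n$ nodes. An algorithm has *ratio* $R$ if it always returns $x$ with $f(x)\le R\min f$.

**Definition 2.1 (Stretch).** Let positive edge weights $w_{uv}$ be given. The *label graph* has the vertices $(u,a)\in\mathcal V\times\mathcal L$. For $uv\in\mathcal E$, it joins $(u,a)$ and $(v,b)$ by an undirected edge of length $f_{uv}(a,b)/w_{uv}$. Let $\rho$ be its shortest-path distance. The *stretch* is the least $\Delta\ge1$ such that

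$$f_{uv}(a,b)\le\Delta\,w_{uv}\,\rho\big((u,a),(v,b)\big)\quad\text{for all }uv\in\mathcal E,\ a,b\in\mathcal L.\tag{2}$$

It is infinite if no such number exists. We write $W=\max w/\min w$.

The stretch is computable in polynomial time. If $w_{uv}\,m\le f_{uv}\le C\,w_{uv}\,m$ for a metric $m$ on $\mathcal L$, then $\rho((u,a),(v,b))\ge m(a,b)$, and so $\Delta\le C$.

From now on, $\|\cdot\|$ is the maximum norm.

**Definition 2.2 (Doubling Prior).** Let $\psi:\mathbb Z^2\to\mathbb Q_{\ge0}$ be computable in polynomial time, and put $\varphi(t)=\psi(t,0)$ for $t\ge0$. We call $\psi$ a *doubling prior* if $\varphi$ is nondecreasing, $\varphi(0)=0<\varphi(1)$, and for some constant $\kappa\ge1$,

$$\varphi(2t)\le\kappa\varphi(t),\qquad \varphi(\|z\|)/\kappa\le\psi(z)\le\kappa\varphi(\|z\|).$$

With $a$ and $s$ ranging over positive integers, we set

$$\Delta_\psi(k)=\max_{as\le k}\frac{\varphi(as)}{s\,\varphi(a)}.$$

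Thus $\Delta_\psi$ compares one jump with $s$ small steps covering the same distance. If $\psi(z)=\Theta(\|z\|^p)$ with $p\ge1$, then $\Delta_\psi(k)=\Theta(k^{p-1})$.

**Problem 1. Grid($\psi$)**

- INSTANCE: The 4-connected grid on $\Omega=\{0,\dots,N-1\}^2$, a range $k$, and unary terms on $\mathcal L=\{-k,\dots,k\}^2$.
- SOLUTION: A labeling $x\in\mathcal L^\Omega$.
- MEASURE: The energy (1) with $f_{uv}(x_u,x_v)=\psi(x_u-x_v)$.

**Problem 2. Flow($\psi$)** is the special case of Grid($\psi$) in which

$$f_u(x_u)=\lambda\,\big(I(u)-J(u+x_u)\big)^2.$$

The integer-valued images $I,J$ on $\Omega$ and the data weight $\lambda$ are part of the input. We take $J=0$ outside $\Omega$. The *Horn–Schunck energy* is the case $\psi(z)=z_1^2+z_2^2$.

**Lemma 2.3.** For a doubling prior, $\Delta_\psi(2k)\le\kappa^2\Delta_\psi(k)$. Instances of Grid($\psi$) with unit weights have stretch $O(\Delta_\psi(k))$, and ratio $O(\Delta_\psi(k)\log 2k)$ is achievable in polynomial time.

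The proof is in Appendix A.2. We use ETH in the form that 3SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [23].

## 3 Approximability for the Planar Case

**Theorem 3.1.** There is a deterministic algorithm that, given a planar energy with nonnegative terms, edge weights of finite stretch $\Delta$, and a rational $\varepsilon>0$, achieves ratio $1+\varepsilon$ in time

$$|\mathcal L|^{O(\lceil\Delta/\varepsilon\rceil\log^4(2nW))}\cdot\mathrm{poly}(\text{input size}).$$

*Proof Sketch.* (Full proof in Appendix A.1.)

1. An edge $uv$ can be *rerouted* through a node $p$, by replacing its term with $\Delta w_{uv}$ times the $\rho$-length of the detour. By (2), this never lowers the energy.
2. For any edge lengths, a planar graph has a balanced separator made of a few balls of small volume. We reroute the edges leaving each ball through its center, and recurse.
3. The resulting graph has treewidth $\tilde O(1/\eta)$, and the detours have at most an $\eta$ fraction of the total weighted length.
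4. The relevant lengths are those of the unknown optimal labeling. Multiplicative weights produces a short list of reroutings, one of which is good for that labeling.
5. We take $\eta\approx\varepsilon/\Delta$ and solve each rerouted problem by dynamic programming.

Edges that are not rerouted keep their exact terms. This is why the ratio can approach $1$ even when the interactions are far from a metric.

## 4 Inapproximability for Vector Labels and Optical Flow

**Theorem 4.1.** Let $\psi$ be a doubling prior with $\Delta_\psi(k)\ge k^c$ for some $c>0$ and all large $k$. Write $\Delta=\Delta_\psi(k)$, and fix $\delta>0$ and $0\le\beta<1$.

- **(a)** Approximating Grid($\psi$) within $\Delta^{1-\delta}$ is NP-hard.
- **(b)** Under ETH, no algorithm achieves ratio $O(\Delta^\beta)$ for Grid($\psi$) in time $2^{O(\Delta^{1-\beta-\delta})}\cdot\mathrm{poly}(\text{input size})$.

Both statements hold for instances with $N=O(k\Delta)$.

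On these instances, $\log N$ and $\log|\mathcal L|$ are $O(\log\Delta)$. Theorem 3.1 therefore achieves ratio $1+\Delta^\beta$ with exponent $\Delta^{1-\beta+o(1)}$, so (b) is tight. Lemma 2.3 shows that (a) is tight.

**Theorem 4.2.** Let $\psi(z)=\Theta(\|z\|^p)$ be a doubling prior with $p>1$. Then Theorem 4.1 holds for Flow($\psi$), with $\Delta=k^{p-1}$. This remains true when the images take values in $\{0,1,2,3\}$ and $\lambda=\varphi(k)$.

*Proof Sketch.* (Full proofs of both theorems in Appendix A.2.)

1. The first image shows $q$ horizontal and $q$ vertical bars of thickness $s$. They represent the clauses and variables of a formula.
2. The second image offers three thin tracks to each bar, spaced $s$ apart. We erase each crossing of two tracks that represent conflicting choices.
3. A satisfying assignment gives a flow with no brightness error and bounded gradient. Its energy is $O(q^2s^2\varphi(1))$.
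4. If the formula is far from satisfiable, then $\Omega(qs)$ lines of pixels must change tracks or contain a brightness error. The energy is $\Omega(qs\,\varphi(s))$.
5. The quotient is $\Omega(\Delta/q)$. Choosing $s$ as a function of $q$ gives each point of the trade-off.

The bounded search range is needed only to keep the number of gray levels constant.

**Corollary 4.3.** Let $\psi$ be as in Theorem 4.2 and let $\delta>0$. With the full range $k=N$ and no limit on gray levels, approximating Flow($\psi$) within $N^{p-1-\delta}$ is NP-hard.

## 5 Complexity of Common Models

The table applies these results to planar problems with polynomially bounded $W$.

| Interaction | Stretch | Exponent of the time for ratio $1+\varepsilon$ | Ratio proved NP-hard here |
|---|---|---|---|
| Any metric | $1$ | $\tilde O(\lceil1/\varepsilon\rceil)$ | none |
| $\min\{(a-b)^2,M\}$, integer labels | $\le\sqrt M$ | $\tilde O(\lceil\sqrt M/\varepsilon\rceil)$ | none |
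| Flow with exponent $p>1$ | $O(k^{p-1})$ | $\tilde O(\lceil k^{p-1}/\varepsilon\rceil)$ | $k^{p-1-\delta}$ |
| Horn–Schunck | $O(k)$ | $\tilde O(\lceil k/\varepsilon\rceil)$ | $k^{1-\delta}$ |

**Nearly metric interactions.** Polylogarithmic stretch gives a quasi-polynomial approximation scheme. This includes total variation in any label dimension. The second row follows by comparison with the metric $\min\{|a-b|,M\}$, for $M\ge1$.

**Superlinear priors on vector labels.** For every $p>1$, the flow problem has a polynomial ratio but no logarithmic one, unless P = NP. On the axis of [1], it belongs to poly-APX and lies outside log-APX. The behavior therefore changes exactly at $p=1$.

## 6 Discussion

**Convexity does not protect vector labels.** A convex prior on scalar labels can be minimized exactly (see [1]). With two-dimensional labels, the same quadratic prior makes gradual motion cheap and jumps expensive. Connected image regions then behave like wires, and the two coordinates let wires cross. The Horn–Schunck model thus supplies by itself the kind of crossing that [1] builds from specially chosen interactions.

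**Scope of the lower bounds.** They are worst-case statements about integer displacements and a non-linearized data term whose weight grows with $k$. They say nothing about a fixed data weight with bounded gray levels, or about the linearized continuous model, which is convex. They also do not cover scalar labels.

**Scope of the algorithm.** Its running time is quasi-polynomial even for $\Delta=1$. It locates the complexity of these problems and is not meant as a practical solver.

## 7 Conclusion

Stretch bounds the time needed to approximate a nonnegative planar energy. Under ETH, the bound is essentially tight for doubling priors on two-dimensional labels with polynomial stretch, including discrete Horn–Schunck flow. We do not settle whether polynomial time suffices for arbitrary metrics on planar graphs, or whether the exponent $\sqrt M$ is necessary for the scalar truncated quadratic prior.

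## A Formal Proofs

### A.1 Planar Case

We use one result about planar graphs.

**Fact A.1** ([19], with the algorithm of [20]). Suppose every vertex of a planar graph is within $h\ge1$ edges of a set of $t$ vertices. Then a tree decomposition of width $O(h\sqrt t)$ exists and can be found in polynomial time.

A *rerouting* consists of a set $\mathcal E'\subseteq\mathcal E$ and, for each $e=uv\in\mathcal E'$, a *hub* $p_e\in\mathcal V$ and a walk $P_e$ in $\mathcal G$ from $u$ to $v$ through $p_e$. The *rerouted graph* replaces each such $e$ by the edges $up_e$ and $p_ev$, omitting loops. The *load* on an edge $e'$ is

$$g(e')=\sum_{e\in\mathcal E'}w_e\cdot(\text{number of times }P_e\text{ traverses }e').$$

Given positive edge lengths $d$, let $\mathrm{vol}=\sum_ew_ed_e$. The *cost* of the rerouting is

$$\sum_{e\in\mathcal E'}w_e\,d(P_e)=\sum_{e\in\mathcal E}g(e)\,d_e.$$

Put $h=\log_2(2n\max d/\min d)$. We write $B(v,r)$ for the closed ball in the shortest-path metric of $d$.

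**Lemma A.2.** Let $\mathcal G$ be connected and planar with $n\ge2$, and let $t\ge2$ be an integer. In polynomial time one can find a set $X$ of $O(h\sqrt t)$ nodes and a rerouting with hubs in $X$ such that:

1. the cost is $O(h/\sqrt t)\cdot\mathrm{vol}$;
2. every component of $\mathcal G-X-\mathcal E'$ has at most $n/2$ nodes.

*Proof.* **A net.** Define a measure of total mass $2$ by

$$\mu(v)=\frac1n+\frac1{2\,\mathrm{vol}}\sum_{e\ni v}w_ed_e.$$

Let $r(v)$ be the least radius with $\mu(B(v,r(v)))>1/t$. Scan the nodes in order of nondecreasing $r(v)$. Put $v$ into a set $Z$ if $B(v,r(v))$ is disjoint from the balls of all nodes chosen earlier. The chosen balls are disjoint, so $|Z|<2t$.

Let $D(v)$ be the distance from $v$ to $Z$. If $v\notin Z$, its ball meets a chosen ball of no larger radius, so $0<D(v)\le2r(v)$. Hence

$$\mu\big(B(v,D(v)/4)\big)\le1/t\qquad\text{for all }v\notin Z.\tag{3}$$

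**A separator.** Take a shortest-path forest rooted at $Z$. Give each $v\notin Z$ the level $\lfloor\log_{9/8}(D(v)/\min d)\rfloor$. There are $O(h)$ levels.

Partition the forest into *pieces*. Each root is a piece by itself, and the other pieces are the maximal subtrees of non-root nodes of equal level. The *top* of a piece is its node nearest to the root. If $v$ lies in a piece with top $p\notin Z$, the forest path from $p$ to $v$ has length $D(v)-D(p)<D(p)/8$. So this piece is contained in $B(p,D(p)/8)$.

Contract every piece. Levels are monotone along root paths, so each vertex of the resulting planar graph is within $O(h)$ edges of $Z$. Fact A.1 gives a tree decomposition of width $O(h\sqrt t)$.

Weight each piece by its number of nodes. As in any tree decomposition, some bag has the property that removing it leaves components of weight at most $n/2$. Let $X$ consist of the tops of the pieces in this bag.

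**The rerouting.** Fix $p\in X\setminus Z$ and write $D=D(p)$. For $\sigma\in[D/8,D/4]$, the ball $S_p=B(p,\sigma)$ contains the piece of $p$. Reroute each edge $e=uv$ with $u\in S_p$ and $v\notin S_p$ through the hub $p$. Its walk follows a shortest path from $u$ to $p$, returns to $u$, and then traverses $e$. This walk has length at most $D/2+d_e$.

If $\sigma$ is uniformly random, then $e$ leaves $S_p$ with probability at most $\min\{1,8d_e/D\}$. Its expected contribution to the cost is therefore at most $5w_ed_e$. Only edges with an end in $B(p,D/4)$ can contribute. By (3), these edges satisfy $\sum w_ed_e\le2\,\mathrm{vol}/t$.

Some $\sigma$ thus has cost at most $10\,\mathrm{vol}/t$. We find it by trying the at most $n$ distinct balls. Do this for every $p\in X\setminus Z$, and let an edge that leaves several balls use any one of them. The total cost is at most $10|X|\,\mathrm{vol}/t$, which proves the first claim.

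Now consider a component of $\mathcal G-X-\mathcal E'$. If it meets some $S_p$, it is contained in $S_p$, and by (3) it has at most $n/t\le n/2$ nodes. Otherwise it avoids every piece in the bag, and it has at most $n/2$ nodes by the choice of the bag. ∎

**Lemma A.3.** For planar $\mathcal G$ and $0<\eta\le1$, one can find in polynomial time a rerouting of cost at most $\eta\,\mathrm{vol}$, together with a tree decomposition of the rerouted graph of width $O(h^2\log^2(2n)/\eta)$.

*Proof.* Apply Lemma A.2 to each component, and recursively to the components of $\mathcal G-X-\mathcal E'$, always with the same $t$. A call on a single node puts that node in $X$ and stops. The parameter $h$ does not increase on subgraphs.

The recursion has depth $O(\log 2n)$, and the graphs at one depth are disjoint. The total cost is therefore $O(h\log(2n)/\sqrt t)\cdot\mathrm{vol}$. This is at most $\eta\,\mathrm{vol}$ for a suitable $t$ with $\sqrt t=\Theta(h\log(2n)/\eta)$.

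Give each call the bag formed by its own set $X$ and those of its ancestors. These bags have the claimed size. Each node belongs to the set $X$ of exactly one call, so the bags containing it form a subtree.

It remains to cover the edges. The ends of a kept edge stay in the same call until one of them enters $X$. When an edge is rerouted, both ends are in the current call and its hub is in the current $X$. So every edge of the rerouted graph joins a node in the set $X$ of some call to a node in the set $X$ of that call or a descendant. The bag of the latter contains both ends. ∎

The next step follows Räcke's method [12].

**Lemma A.4.** For planar $\mathcal G$ and $0<\eta\le1$, one can compute in polynomial time a distribution on polynomially many reroutings such that $\mathbb E\,g(e)\le3\eta w_e$ for every edge $e$. Each rerouted graph comes with a tree decomposition of width $O(\log^4(2nW)/\eta)$.

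*Proof.* Assume $\mathcal E\neq\emptyset$. Start with $\pi_e=1$ for all $e$, and $T=0$. Repeat the following until $T\ge\lceil\log_2(2|\mathcal E|)\rceil$.

1. Apply Lemma A.3 with lengths $d_e=\pi_e/w_e$.
2. Put $a_e=g(e)/(\eta w_e)$ and $\tau=1/\max\{1,\max_ea_e\}$.
3. Record the rerouting with weight $\tau$. Multiply each $\pi_e$ by $1+\tau a_e$, and add $\tau$ to $T$.

The cost bound of Lemma A.3 says that $\sum\pi_ea_e\le\sum\pi_e$. So a round multiplies $\sum\pi_e$ by at most $1+\tau$, and $\sum\pi_e\le|\mathcal E|\exp(T)$ throughout. In particular, $1\le\pi_e\le\mathrm{poly}(n)$. This gives $h=O(\log(2nW))$ and the stated width.

Since $1+z\ge2^z$ on $[0,1]$, at termination every edge satisfies

$$\sum_{\text{rounds}}\tau a_e\le\log_2\pi_e\le\log_2|\mathcal E|+T/\ln2\le3T.$$

Dividing the recorded weights by $T$ gives the required distribution.

In every round, either $\tau=1$ or $\tau a_e=1$ for some $e$. Hence there are at most $T+3T|\mathcal E|$ rounds. Each update factor has polynomial bit length, so the whole computation is polynomial. ∎

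**Proof of Theorem 3.1.** Apply Lemma A.4 with $\eta=\min\{1,\varepsilon/(3\Delta)\}$. For a labeling $x$, write $\bar v=(v,x_v)$. For each rerouting, define an energy $F$ from $f$ by replacing the term of every $e=uv\in\mathcal E'$ with

$$\Delta w_e\big(\rho(\bar u,\bar p_e)+\rho(\bar p_e,\bar v)\big).$$

By (2) and the triangle inequality for $\rho$, we have $F\ge f$. Moreover, $F$ is a pairwise energy on the rerouted graph. Dynamic programming over the tree decomposition minimizes it within the stated time. Among the resulting minimizers, return one with the least value of $f$.

Let $y$ minimize $f$, and let $f_e(y)$ be its cost on the edge $e$. Labeling the nodes of $P_e$ by $y$ gives a walk in the label graph. So at $x=y$,

$$\rho(\bar u,\bar p_e)+\rho(\bar p_e,\bar v)\le\sum_{e'\in P_e}\frac{f_{e'}(y)}{w_{e'}},$$

where edges are counted with multiplicity. The removed terms are nonnegative, and hence

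$$F(y)\le f(y)+\Delta\sum_{e'\in\mathcal E}g(e')\frac{f_{e'}(y)}{w_{e'}}.$$

The expectation of the right side is at most $(1+3\eta\Delta)f(y)\le(1+\varepsilon)f(y)$. For some rerouting in the list, the minimizer $x$ of $F$ therefore satisfies

$$f(x)\le F(x)\le F(y)\le(1+\varepsilon)f(y).\qquad∎$$

### A.2 Vector Labels and Optical Flow

**Proof of Lemma 2.3.** Let $as\le2k$. If $s=1$, the quotient defining $\Delta_\psi$ is $1$. Otherwise put $s'=\lfloor s/2\rfloor$. Then $as'\le k$ and $s\le4s'$, so

$$\varphi(as)\le\kappa^2\varphi(as')\le\kappa^2\Delta_\psi(k)\,s\,\varphi(a).$$

This proves the first claim.

Next, let $m$ be the shortest-path metric on $\mathcal L$ in which a step $z$ has length $\varphi(\|z\|)$. Take two labels whose difference has norm $t$, with $1\le t\le2k$. Consider any path between them, with step norms $t_i\ge1$. Then $\sum t_i\ge t$.

If some $t_i\ge t/2$, then $\varphi(t)\le\kappa\varphi(t_i)$. Otherwise put $s_i=\lfloor t/(2t_i)\rfloor\ge1$. Then $t/4\le s_it_i\le k$, and so

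$$\varphi(t)\le\kappa^2\varphi(s_it_i)\le\kappa^2\Delta_\psi(k)\,\frac t{t_i}\,\varphi(t_i).$$

Multiply by $t_i/t$ and sum over $i$. In both cases, $\varphi(t)\le\kappa^2\Delta_\psi(k)\sum_i\varphi(t_i)$. It follows that

$$m(z,z')/\kappa\le\psi(z-z')\le\kappa^3\Delta_\psi(k)\,m(z,z').$$

The stretch is thus at most $\kappa^4\Delta_\psi(k)$. Running the $O(\log|\mathcal L|)$-approximation for metric labeling [4, 5] with the metric $m/\kappa$ gives the last claim. ∎

The reductions start from the PCP theorem with nearly linear size.

**Fact A.5** ([21], with the degree reduction of [22]). There are constants $\gamma>0$ and $B$, and a polynomial-time map from 3SAT formulas with $m$ clauses to 3SAT formulas $\Phi$ with $M\le m\log^{O(1)}m$ clauses, with the following properties. Each variable occurs in at most $B$ clauses of $\Phi$. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment violates at least $\gamma M$ clauses of $\Phi$.

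Put $q=3M$, which bounds the number of variables. Number the literals in each clause $0,1,2$, repeating a literal if necessary.

**Lemma A.6.** Let $\psi$ be a doubling prior, let $\Phi$ be as in Fact A.5, and let $s\ge2$ be an integer. In time polynomial in $q$ and $s$, one can construct images with values in $\{0,1,2,3\}$ and side $N=10(q+1)s$ with the following properties. For range $k=3s$ and any $\lambda\ge\varphi(s)$:

1. if $\Phi$ is satisfiable, then $\min f\le800\kappa^2q^2s^2\varphi(1)$;
2. otherwise, $\min f\ge\dfrac{\gamma}{6B\kappa}\,qs\,\varphi(s)$.

*Proof.* **The images.** For $1\le i\le q$, call the integers $10si,\dots,10si+s-1$ the *bar coordinates* of index $i$. Call $10si+bs$, for $b\in\{0,1,2\}$, the *track coordinates* of index $i$. For $u=(u_1,u_2)\in\Omega$, set

$$I(u)=[u_2\text{ is a bar coordinate}]+2\,[u_1\text{ is a bar coordinate}],$$

$$J(u)=[u_2\text{ is a track coordinate}]+2\,[u_1\text{ is a track coordinate}].$$

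The horizontal track $u_2=10si+bs$ stands for choosing literal $b$ of clause $i$. The vertical track $u_1=10sj+b's$ stands for setting variable $j$ to false if $b'=0$, and to true otherwise.

A crossing of two tracks is *forbidden* if the chosen literal belongs to variable $j$ and is false under the chosen value. Reset $J$ to $0$ at every forbidden crossing. A track that corresponds to no clause or variable has no forbidden crossing.

**Satisfiable case.** Choose a vertical track for each index according to a satisfying assignment. Choose for each clause the horizontal track of a true literal. Choose arbitrarily for unused indices. No two chosen tracks have a forbidden crossing.

Define a horizontal displacement $\xi:\{0,\dots,N-1\}\to\mathbb Z$ in three steps.

1. For a bar coordinate $t$ of index $j$, let $t+\xi(t)$ be the chosen vertical track of index $j$. Then $|\xi(t)|\le2s$.
2. Moving away from each bar, let $\xi$ approach $0$ by one unit per pixel and then stay at $0$. This is consistent, because there are $9s$ coordinates between consecutive bars.
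3. If $t$ is not a bar coordinate but $t+\xi(t)$ is a track coordinate, increase $\xi(t)$ by $1$.

Since $s\ge2$, no two track coordinates are consecutive. Thus $t+\xi(t)$ is a track coordinate exactly when $t$ is a bar coordinate. Also $|\xi|\le3s$, consecutive values of $\xi$ differ by at most $2$, and all targets lie in the image. Define a vertical displacement $\zeta$ in the same way from the chosen horizontal tracks.

The flow $x_u=(\xi(u_1),\zeta(u_2))$ reaches only crossings of chosen tracks. Hence $J(u+x_u)=I(u)$ for all $u$. Each of the fewer than $2N^2$ edges costs at most $\kappa\varphi(2)\le\kappa^2\varphi(1)$. Since $N\le20qs$, the first bound follows.

**Unsatisfiable case.** Fix any flow $x$ and an offset $o\in\{0,\dots,s-1\}$. Consider the $q$ pixel rows $u_2=10si+o$ and the $q$ pixel columns $u_1=10sj+o$. Call such a line *broken* if it contains a pixel with $J(u+x_u)\ne I(u)$, or two adjacent pixels with $\|x_u-x_v\|\ge s$.

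Every pixel of an unbroken row of index $i$ has value $1$ or $3$, so it is sent to a horizontal track. Only tracks of index $i$ are within the range $3s$. Adjacent pixels of the row cannot use different tracks, since their vertical displacements would then differ by at least $s$. The row therefore selects one track. In the same way, every unbroken column selects one vertical track.

An unbroken row and an unbroken column share a pixel of value $3$. This pixel is sent to the crossing of their tracks, so that crossing is not forbidden.

Assign the variables according to the unbroken columns, and arbitrarily where a column is broken. A clause can be violated only if its row is broken or the column of one of its variables is broken. Each broken line accounts for at most $B$ clauses. So at least $\gamma M/B=\gamma q/(3B)$ lines are broken.

Over all $s$ offsets, we obtain at least $\gamma qs/(3B)$ distinct broken lines. A pixel lies on at most two lines, and a brightness error costs at least $\lambda\ge\varphi(s)$. An edge lies on at most one line, and a jump of norm at least $s$ costs at least $\varphi(s)/\kappa$. Each broken line can therefore be charged $\varphi(s)/(2\kappa)$, which gives the second bound. ∎

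The quotient of the two bounds in Lemma A.6 is

$$\Omega\!\left(\frac1q\cdot\frac{\varphi(s)}{s\,\varphi(1)}\right),\tag{4}$$

where the constant depends on the prior only through $\kappa$.

**Proof of Theorem 4.1.** Fix a rational $\theta>1$, to be chosen below, and put $\Gamma=\lceil q^\theta\rceil$. Let $k_0$ be least with $\Delta_\psi(k_0)\ge\Gamma$. The growth assumption gives $k_0\le\mathrm{poly}(q)$. So we can find $k_0$, and a pair $(a,s)$ attaining $\Delta_\psi(k_0)$, in polynomial time.

We have $s\ge2$ because $\Gamma>1$, and $as=k_0$ by minimality. Set $k=3k_0$. Minimality and Lemma 2.3 give

$$\Delta=\Delta_\psi(k)=\Theta(q^\theta).$$

Apply Lemma A.6 to the prior $z\mapsto\psi(az)$, which is doubling with the same $\kappa$, and take $\lambda=\varphi(as)$. Rename each label $z$ as $az$. Give every other label in $\{-k,\dots,k\}^2$ a unary cost larger than the second bound of that lemma.

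The result is an instance of Grid($\psi$) of size $\mathrm{poly}(q)$, with $N=O(qs)=O(k\Delta)$. Both bounds of the lemma still hold. By (4), they are separated by a factor

$$\Omega\!\left(\frac1q\cdot\frac{\varphi(as)}{s\,\varphi(a)}\right)=\Omega(\Gamma/q)=\Omega\big(\Delta^{1-1/\theta}\big).\tag{5}$$

For (a), choose $\theta>\max\{1,1/\delta\}$. For large $q$, the gap (5) exceeds $\Delta^{1-\delta}$, so an algorithm with that ratio decides 3SAT. Formulas with bounded $q$ are decided directly.

For (b), choose $\theta$ with

$$\max\{0,1-\beta-\delta\}<1/\theta<1-\beta.$$

For large $q$, the gap (5) exceeds any ratio $O(\Delta^\beta)$. Also $\Delta^{1-\beta-\delta}=O(q^{1-\delta'})$ for some $0<\delta'<1$. Since $q\le m\log^{O(1)}m$, the assumed algorithm would decide 3SAT in time $2^{o(m)}$, contradicting ETH. ∎

**Proof of Theorem 4.2.** Here $\varphi(s)/(s\varphi(1))=\Theta(s^{p-1})$. In the preceding proof, take $a=1$, and let $s$ be the least integer for which this quotient is at least $\Gamma$. With $k=3s$, we have $k^{p-1}=\Theta(\Gamma)$. No label is renamed or excluded, so Lemma A.6 with $\lambda=\varphi(k)$ gives an instance of Flow($\psi$) with four gray levels. The gap (5) and both conclusions follow as before. ∎

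**Proof of Corollary 4.3.** Recolor the images of Lemma A.6. Put $I(u)=i+(q+1)j$, where $i$ and $j$ are the bar indices of $u_2$ and $u_1$, taken as $0$ outside the bars. Define $J$ in the same way from track indices, and reset forbidden crossings to $0$. Take $k=N$ and $\lambda=\varphi(N)$.

The flow for a satisfiable formula still has no brightness error. In the unsatisfiable case, the gray value now forces each unbroken line onto tracks of its own index. This was the only use of the range bound, so (4) holds.

The gap is $\Omega(s^{p-1}/q)$, and $N\le20qs$. Taking $s=q^C$ for a sufficiently large integer constant $C$ makes the gap exceed $N^{p-1-\delta}$ for all large $q$. ∎
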